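# A short proof of global convergence of $W^{1,\infty}$-steepest descent for shape optimisation with semilinear elliptic equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Deckelnick, Herbert and Hinze that $W^{1,\infty}$-steepest descent converges globally for shape optimisation problems governed by a semilinear elliptic equation. The proof rests on one expansion of the Lagrangian and yields a convergence rate under the same hypotheses. We also shorten the proof of their conditional result on the convergence of planar shapes.

***Keywords:*** PDE constrained shape optimisation, $W^{1,\infty}$-steepest descent, global convergence, Lagrangian

***MSC subject classification:*** 35Q93, 49Q10, 49J20

## 1 Introduction

This note concerns the shape optimisation problem

$$\min_{\Omega\in\mathcal S}\ \mathcal J(\Omega):=\int_\Omega j(x,u,\nabla u)\,dx,\qquad -\Delta u+g(u)=f\ \text{ in }\Omega,\quad u=0\ \text{ on }\partial\Omega,$$

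where $\mathcal S$ consists of the open subsets of a hold-all domain $D\subset\mathbb R^d$, $d=2,3$. The $W^{1,\infty}$-steepest descent method replaces a shape $\Omega^k$ by $\Omega^{k+1}=(\mathrm{id}+t_kV^k)(\Omega^k)$. Here $t_k$ is an Armijo step size, and $V^k$ minimises the shape derivative $\mathcal J'(\Omega^k)$ over

$$\mathcal V:=\{V\in W^{1,\infty}_0(D,\mathbb R^d):\ |DV|\le1\text{ a.e. in }D\},$$

with $|\cdot|$ the spectral norm. Deckelnick, Herbert and Hinze [DHH26, Theorem 3.2] showed that $\|\mathcal J'(\Omega^k)\|\to0$. Our purpose is to give a simpler proof. Under their hypotheses we show that

- the first order expansion of $\mathcal J((\mathrm{id}+tV)(\Omega))$ has remainder $O(t^{3/2})$, uniformly in $\Omega\in\mathcal S$ and $V\in\mathcal V$, see Lemma 3.1;
- consequently $\sum_k\|\mathcal J'(\Omega^k)\|^3<\infty$, which contains global convergence, see Theorem 3.2;
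- for $d=2$ and uniformly Lipschitz deformations, a subsequence of the shapes tends to a stationary shape, as in [DHH26, Theorem 3.6], see Theorem 3.4.

The argument in [DHH26] adapts the finite element analysis of [DHH25]. It splits the increment of $\mathcal J$ in three stages into ten pieces, and the estimates for five of these are quoted from [DHH25]. We avoid this splitting by expanding the Lagrangian as a whole. The adjoint equation then removes the variation of the state from the linear term, and three pointwise bounds control the remainder. The source term is handled by a change of variables, so that no modulus of continuity of $\nabla f$ enters. Since the resulting estimate is explicit, the theorem follows by summation. We also need neither the Brouwer degree, nor $H^2$-regularity, nor the Chambolle–Doveri theorem on Neumann problems, all of which are used in [DHH26].

The Taylor remainder in [DHH25, DHH26] contains the mixed derivative $j_{uz}$, for which no growth condition is listed among the hypotheses. We never have to estimate this derivative, because we vary the state and its gradient separately and use the elementary argument behind Landau's inequality [Lan14].

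The use of a Lagrangian in shape calculus goes back to Céa [Céa86]; see also Laurain and Sturm [LS16]. That a continuity estimate for the state can replace its differentiability is the idea of Ito, Kunisch and Peichl [IKP08]. The step size argument is classical, cf. [HPUU09, Section 2.2.1]. From [DHH26] we retain the truncation and comparison strategy of Lemma 2.1, the energy estimate for the transported state, and the limit set and auxiliary linear problems in Theorem 3.4. For background on shape optimisation we refer to [HP18].

## 2 Preliminaries

### 2.1 Setting of the problem

Our assumptions are those of [DHH26]. The set $D\subset\mathbb R^d$, $d\in\{2,3\}$, is open, bounded and convex. Further, $f\in H^1(D)$, $g\in C^2(\mathbb R)$ with $g'\ge0$, and $j=j(x,u,z)\in C^2(D\times\mathbb R\times\mathbb R^d)$ obeys

$$\begin{aligned}
|j|+|j_x|+|j_{xx}|&\le\varphi_1(x)+c_1(|u|^q+|z|^2),&&\varphi_1\in L^1(D),\\
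|j_u|+|j_{xu}|&\le\varphi_2(x)+c_2(|u|^{q-1}+|z|^{2-2/q}),&&\varphi_2\in L^{q/(q-1)}(D),\\
|j_z|+|j_{xz}|&\le\varphi_3(x)+c_3(|u|^{q/2}+|z|),&&\varphi_3\in L^2(D),\\
|j_{uu}|&\le\varphi_4(x)+c_4(|u|^{q-2}+|z|^{2-4/q}),&&\varphi_4\in L^{q/(q-2)}(D),\\
|j_{zz}|&\le\varphi_5(x),&&\varphi_5\in L^\infty(D).
\end{aligned}\tag{2.1}$$

The $\varphi_i$ are non-negative, $2\le q<\infty$ if $d=2$, and $q=6$ if $d=3$. Thus $H^1_0(D)$ embeds into $L^q(D)$ and into $L^4(D)$. Functions in $H^1_0(\Omega)$ are extended by zero, and $W^{1,\infty}_0(D,\mathbb R^d)$ is the space of Lipschitz fields vanishing on $\partial D$. The letter $c$ denotes constants that depend only on the data just listed. In particular, they never depend on $\Omega$ or on $V\in\mathcal V$.

For $\Omega\in\mathcal S$, the state $u\in H^1_0(\Omega)\cap L^\infty(\Omega)$ and the adjoint state $p\in H^1_0(\Omega)$ are defined by

$$\int_\Omega\big(\nabla u\cdot\nabla\eta+g(u)\eta\big)\,dx=\int_\Omega f\eta\,dx,\tag{2.2}$$

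$$\int_\Omega\big(\nabla p\cdot\nabla\eta+g'(u)p\eta\big)\,dx=\int_\Omega\big(j_u\eta+j_z\cdot\nabla\eta\big)\,dx\tag{2.3}$$

for all $\eta\in H^1_0(\Omega)$. The shape derivative is

$$\begin{aligned}
\mathcal J'(\Omega)[V]=\int_\Omega\Big(&\big(j-\nabla u\cdot\nabla p-g(u)p\big)\operatorname{div}V+j_x\cdot V-j_z\cdot DV^{\mathsf T}\nabla u\\
&+(DV+DV^{\mathsf T})\nabla u\cdot\nabla p+\operatorname{div}(fV)\,p\Big)\,dx.
\end{aligned}\tag{2.4}$$

In (2.3) and (2.4), $j$ and its derivatives are evaluated at $(x,u,\nabla u)$. The reader may take (2.4) as a definition, since Lemma 3.1 proves that it is the derivative. We put $\|\mathcal J'(\Omega)\|:=\sup_{V\in\mathcal V}\mathcal J'(\Omega)[V]$.

**Lemma 2.1.** *For every $\Omega\in\mathcal S$, the problems (2.2) and (2.3) are uniquely solvable, and*

$$\|u\|_{L^\infty}+\|u\|_{H^1}+\|p\|_{H^1}+|\mathcal J(\Omega)|\le c.$$

*Proof.* Let $\Gamma$ be the fundamental solution of $-\Delta$, with a constant added if $d=2$ so that $\Gamma(x-y)\ge0$ for $x,y\in D$. Put $h:=|f-g(0)|\chi_D$ and $b:=\Gamma*h$. Then $-\Delta b=h$. Since $\Gamma\in L^2_{\rm loc}$ and $\nabla\Gamma\in L^1_{\rm loc}$, Young's convolution inequality gives $b\in H^1(D)$ and $0\le b\le K$ in $D$ for some constant $K$.

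Let $\tilde g(\tau):=g(\max\{-K,\min\{\tau,K\}\})$, and let $G$ be a primitive of $\tilde g$. As $G$ is convex and Lipschitz, the functional $\int_\Omega(\frac12|\nabla v|^2+G(v)-fv)\,dx$ has a minimiser $u\in H^1_0(\Omega)$. It solves (2.2) with $\tilde g$ in place of $g$. For either sign, $\eta:=(\pm u-b)^+$ lies in $H^1_0(\Omega)$ because $b\ge0$. Where $\eta>0$ we have $\pm u>0$, and hence $\pm(f-\tilde g(u))\le h$. Therefore

$$\int_\Omega|\nabla\eta|^2\,dx=\int_\Omega\big(\pm(f-\tilde g(u))-h\big)\eta\,dx\le0.$$

So $|u|\le b\le K$, and $u$ solves (2.2). Monotonicity of $g$ gives uniqueness, and testing with $u$ gives $\|u\|_{H^1}\le c$.

By (2.1), the functions $j$, $j_u$, $j_z$ evaluated at $(x,u,\nabla u)$ are now bounded by $c$ in $L^1$, $L^{q/(q-1)}$, $L^2$ respectively. This bounds $\mathcal J(\Omega)$, as well as the right hand side of (2.3) as a functional on $H^1_0(\Omega)$. Since $0\le g'(u)\le c$, the assertions about $p$ follow from the Lax–Milgram lemma and Poincaré's inequality in $D$. $\square$

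### 2.2 Descent algorithm

Fix a nonempty open set $\hat\Omega\Subset D$ and $\gamma\in(0,1)$.

**Algorithm 2.1** ([DHH26]). Start from $\Omega^0=\hat\Omega$ and $\Phi^0=\mathrm{id}$. For $k=0,1,2,\dots$:

1. Terminate if $\mathcal J'(\Omega^k)=0$.
2. Take a minimiser $V^k$ of $\mathcal J'(\Omega^k)$ over $\mathcal V$.
3. Let $t_k$ be the largest $t\in\{\frac12,\frac14,\dots\}$ for which
$$\mathcal J\big((\mathrm{id}+tV^k)(\Omega^k)\big)-\mathcal J(\Omega^k)\le\gamma t\,\mathcal J'(\Omega^k)[V^k].\tag{2.5}$$
4. Put $\Phi^{k+1}=(\mathrm{id}+t_kV^k)\circ\Phi^k$ and $\Omega^{k+1}=\Phi^{k+1}(\hat\Omega)$.

The minimiser in step 2 exists by weak-$*$ compactness of $\mathcal V$, because (2.4) is linear in $(V,DV)$ with coefficients in $L^1$. The existence of $t_k$ is part of Theorem 3.2.

For $V\in\mathcal V$, $0\le s\le\frac12$ and a function $h$ on $D$ we write

$$T_s:=\mathrm{id}+sV,\qquad m_s:=\det(I+sDV),\qquad B_s:=(I+sDV)^{-\mathsf T},\qquad T_s^*h:=m_s\,(h\circ T_s).$$

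The singular values of $I+sDV$ lie in $[\frac12,\frac32]$. Hence, almost everywhere, $m_s\ge2^{-d}$ and $|B_s\xi|\ge\frac23|\xi|$, while $m_s$, $B_s$ and their first two $s$-derivatives are bounded by $c$. At $s=0$ we have $\partial_sm_s=\operatorname{div}V$ and $\partial_sB_s=-DV^{\mathsf T}$.

**Lemma 2.2.** *The map $T_s$ is a bi-Lipschitz bijection of $\bar D$ that fixes every point of $\partial D$. For $h\in L^\rho(D)$, $1\le\rho\le\infty$,*

$$\int_DT_s^*h\,dx=\int_Dh\,dx,\qquad\|h\circ T_s\|_{L^\rho}\le c\|h\|_{L^\rho},\tag{2.6}$$

*and for $h\in H^1(D)$,*

$$h\circ T_s-h=\int_0^sV\cdot(\nabla h)\circ T_\sigma\,d\sigma,\qquad\|T_s^*h-h\|_{L^2}\le cs\|h\|_{H^1}.\tag{2.7}$$

*Proof.* Extended by zero, $V$ is $1$-Lipschitz on $\mathbb R^d$, and $|V|\le\operatorname{diam}D$. By the contraction principle, $T_s$ is a bijection of $\mathbb R^d$ with $2$-Lipschitz inverse. It is the identity outside $D$, so it maps $D$ onto $D$. A change of variables gives (2.6). The identity in (2.7) is clear for smooth $h$, and it extends to $H^1(D)$ by density and (2.6). Together with $|m_s-1|\le cs$ it implies the last bound. $\square$

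In particular, each $\Phi^k$ is a bi-Lipschitz bijection of $\bar D$ fixing $\partial D$, and $\Omega^k\in\mathcal S$.

## 3 Convergence of the descent algorithm

### 3.1 Global convergence

The main theorem is a direct consequence of the following estimate.

**Lemma 3.1.** *There is a constant $C$, depending only on the data, such that for all $\Omega\in\mathcal S$, $V\in\mathcal V$ and $0<t\le\frac12$,*

$$\big|\mathcal J(T_t(\Omega))-\mathcal J(\Omega)-t\,\mathcal J'(\Omega)[V]\big|\le Ct^{3/2}.$$

*Proof.* We write $O(\tau)$ for a number of modulus at most $c\tau$, or for a function whose $L^1(\Omega)$-norm is at most $c\tau$.

*Step 1: the transported state.* Let $u,p$ be the state and adjoint state of $\Omega$, let $u_t$ be the state of $T_t(\Omega)$, and put $\hat u:=u_t\circ T_t$. Composition with the bi-Lipschitz map $T_t$ takes $H^1_0(T_t(\Omega))$ onto $H^1_0(\Omega)$ and obeys the chain rule [Zie89, Theorem 2.2.2]. Thus $(\nabla u_t)\circ T_t=B_t\nabla\hat u$ and

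$$\int_\Omega\big(B_t\nabla\hat u\cdot B_t\nabla\eta+g(\hat u)\eta\big)m_t\,dx=\int_\Omega(T_t^*f)\,\eta\,dx\qquad\text{for all }\eta\in H^1_0(\Omega).\tag{3.1}$$

Subtract (2.2) and choose $\eta=\hat u-u$. This gives

$$\int_\Omega\big(|B_t\nabla\eta|^2+(g(\hat u)-g(u))\eta\big)m_t\,dx=\int_\Omega\Big((I-m_tB_t^{\mathsf T}B_t)\nabla u\cdot\nabla\eta+\big((1-m_t)g(u)+T_t^*f-f\big)\eta\Big)\,dx.$$

The term involving $g$ on the left is non-negative. The right hand side is at most $ct\|\eta\|_{H^1}$ by Lemma 2.1 and (2.7). Hence

$$\hat u=u+tw\quad\text{with }w\in H^1_0(\Omega),\quad\|w\|_{H^1}\le c.$$

*Step 2: the Lagrangian.* Keep $t$ and $w$ fixed. For $0\le r\le t$ and $0\le s\le\frac12$, put $v_r:=u+rw$ and $z_s:=B_s\nabla(u+sw)$, and define on $\Omega$ the function

$$\ell(r,s):=\big(j(T_s,v_r,z_s)-z_s\cdot B_s\nabla p-g(v_r)p\big)\,m_s.$$

Changing variables in $\mathcal J(T_t(\Omega))$ and taking $\eta=p$ in (3.1) and (2.2), we find

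$$\mathcal J(T_t(\Omega))-\mathcal J(\Omega)=\int_\Omega\big(\ell(t,t)-\ell(0,0)\big)\,dx+\int_D(T_t^*f-f)\,p\,dx.\tag{3.2}$$

For almost every $x$, the function $\ell$ is of class $C^2$ in $(r,s)$, and

$$\begin{aligned}
\partial_r\ell(0,0)&=(j_u-g'(u)p)\,w,\\
\partial_s\ell(0,0)&=j_x\cdot V+(j_z-\nabla p)\cdot(\nabla w-DV^{\mathsf T}\nabla u)+\nabla u\cdot DV^{\mathsf T}\nabla p+\ell(0,0)\operatorname{div}V.
\end{aligned}$$

In the sum of these two expressions, the terms containing $w$ integrate to zero by (2.3). Comparison with (2.4) shows that

$$\int_\Omega(\partial_r\ell+\partial_s\ell)(0,0)\,dx+\int_D\operatorname{div}(fV)\,p\,dx=\mathcal J'(\Omega)[V].\tag{3.3}$$

It remains to show that each integral in (3.2) equals $t$ times the corresponding integral in (3.3), up to $O(t^{3/2})$.

*Step 3: the first integral.* Put $Z:=1+|\nabla u|+|\nabla w|+|p|+|\nabla p|$, so that $\|Z\|_{L^2}\le c$. The vectors $z_s$ and $B_s\nabla p$, and their first two $s$-derivatives, are bounded by $cZ$. Moreover $|v_r|\le c$, since $v_r$ lies between $u$ and $\hat u$. With primes on $z_s$ denoting $s$-derivatives, the first two $s$-derivatives of $j(T_s,v_r,z_s)$ are

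$$j_x\cdot V+j_z\cdot z_s'\qquad\text{and}\qquad j_{xx}[V,V]+2j_{xz}[V,z_s']+j_{zz}[z_s',z_s']+j_z\cdot z_s''.$$

The product rule and (2.1) therefore give

$$\begin{aligned}
|\partial_s^2\ell|&\le c\big((\varphi_1+\varphi_3^2)\circ T_s+Z^2\big),\\
|\partial_r\ell|=|j_u-g'(v_r)p|\,|w|\,m_s&\le c\big(\varphi_2\circ T_s+Z^{2-2/q}+|p|\big)|w|,\\
|\partial_r^2\ell|=|j_{uu}-g''(v_r)p|\,w^2m_s&\le c\big(\varphi_4\circ T_s+Z^{2-4/q}+|p|\big)w^2.
\end{aligned}$$

By Hölder's inequality, (2.6) and $\|w\|_{L^q}+\|w\|_{L^4}\le c$, all three are bounded by $c$ in $L^1(\Omega)$, uniformly in $(r,s)$. Taylor's formula with integral remainder and Fubini's theorem yield

$$\ell(t,s)=\ell(0,s)+O(t),\tag{3.4}$$

$$\ell(t,0)=\ell(0,0)+t\,\partial_r\ell(0,0)+O(t^2),\tag{3.5}$$

$$\ell(r,s)=\ell(r,0)+s\,\partial_s\ell(r,0)+O(s^2).\tag{3.6}$$

Subtract (3.6) for $r=0$ from (3.6) for $r=t$, and use (3.4) at $s$ and at $0$. The result is

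$$s\big(\partial_s\ell(t,0)-\partial_s\ell(0,0)\big)=O(t+s^2).$$

Choosing $s=\frac12\sqrt t$ gives

$$\partial_s\ell(t,0)=\partial_s\ell(0,0)+O(\sqrt t).\tag{3.7}$$

We insert (3.5) and (3.7) into (3.6) with $r=s=t$ and obtain, as required,

$$\ell(t,t)-\ell(0,0)=t\,(\partial_r\ell+\partial_s\ell)(0,0)+O(t^{3/2}).$$

*Step 4: the second integral.* Applying (2.6) to $fp$ and then (2.7) to $p$, we get

$$\int_D(T_t^*f-f)\,p\,dx=\int_D(T_t^*f)(p-p\circ T_t)\,dx=-\int_0^t\!\!\int_D(T_t^*f)\,V\cdot(\nabla p)\circ T_s\,dx\,ds.$$

For $s\le t$, both $(T_t^*f)V$ and $T_s^*(fV)$ lie within $ct$ of $fV$ in $L^2(D)$, by (2.7). Replacing the former by the latter thus changes the double integral by $O(t^2)$. By (2.6), the inner integral then equals $\int_DfV\cdot\nabla p\,dx$ for every $s$. An integration by parts gives

$$\int_D(T_t^*f-f)\,p\,dx=t\int_D\operatorname{div}(fV)\,p\,dx+O(t^2).\qquad\square$$

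**Theorem 3.2.** *Algorithm 2.1 is well defined, and its iterates satisfy*

$$\sum_k\|\mathcal J'(\Omega^k)\|^3\le\frac{c}{\gamma(1-\gamma)^2}.$$

*In particular, either it terminates at a stationary shape, or $\|\mathcal J'(\Omega^k)\|\to0$ as $k\to\infty$.*

*Proof.* Suppose that the algorithm does not terminate at $\Omega^k$. Since $\mathcal V=-\mathcal V$, we have

$$a_k:=\|\mathcal J'(\Omega^k)\|=-\mathcal J'(\Omega^k)[V^k]>0.$$

Lemma 3.1 with $t=\frac12$ and the bound $|\mathcal J|\le c$ show that $a_k\le c$. Enlarging $C$, we may therefore assume that $\tau_k:=(1-\gamma)^2a_k^2/C^2\le\frac12$.

By Lemma 3.1, condition (2.5) holds for all $0<t\le\tau_k$. So $t_k$ exists and $t_k\ge\tau_k/2$, whence

$$\frac{\gamma(1-\gamma)^2}{2C^2}\,a_k^3\le\gamma t_ka_k\le\mathcal J(\Omega^k)-\mathcal J(\Omega^{k+1}).$$

Summing over $k$ and using $|\mathcal J|\le c$ completes the proof. $\square$

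For fixed $\gamma$, the algorithm thus reaches $\|\mathcal J'(\Omega^k)\|\le\varepsilon$ within a number of iterations of order at most $\varepsilon^{-3}$, uniformly in the initial shape.

### 3.2 Convergence to a stationary shape in two dimensions

This subsection applies Theorem 3.2 to the shapes themselves. For $\Omega\in\mathcal S$ let $d_\Omega(y):=\operatorname{dist}(y,\bar D\setminus\Omega)$. Convergence $\Omega^k\to\Omega$ in the Hausdorff complementary metric means that $d_{\Omega^k}\to d_\Omega$ uniformly on $\bar D$. As in [DHH26], we use the following continuity result for the Dirichlet problem.

**Theorem 3.3** (Šverák [Šve93]). *Let $d=2$, and let $\Omega^k\to\Omega$ in the Hausdorff complementary metric. Suppose that the number of connected components of $\bar D\setminus\Omega^k$ is bounded. Then, for each $F\in H^{-1}(D)$, the solutions $v_k\in H^1_0(\Omega^k)$ of $-\Delta v_k=F$ in $\Omega^k$ converge in $H^1_0(D)$ to the solution $v\in H^1_0(\Omega)$ of $-\Delta v=F$ in $\Omega$.*

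**Theorem 3.4.** *Let $d=2$, and let $\hat\Omega$ have a Lipschitz boundary. Suppose that Algorithm 2.1 generates a sequence $(\Phi^k)_{k\in\mathbb N_0}$ that is bounded in $W^{1,\infty}(D,\mathbb R^2)$. Then a subsequence of $(\Omega^k)$ converges in the Hausdorff complementary metric to a possibly empty set $\Omega\in\mathcal S$ with $\mathcal J'(\Omega)=0$.*

*Proof.* *Step 1: the sets.* By the Arzelà–Ascoli theorem we may pass to a subsequence along which $\Phi^k$ converges uniformly to a Lipschitz map $\Phi$. Put $E:=\bar D\setminus\hat\Omega$. The compact set $\Phi(E)$ contains $\partial D$, so $\Omega:=\bar D\setminus\Phi(E)$ belongs to $\mathcal S$. Moreover,

$$d_{\Omega^k}(y)=\min_{x\in E}|y-\Phi^k(x)|\to\min_{x\in E}|y-\Phi(x)|=d_\Omega(y)$$

uniformly in $y$. Since $\mathcal J'(\emptyset)=0$, we may assume that $\Omega\ne\emptyset$.

Every $y\in\Omega$ lies in $\Omega^k$ for large $k$. If $y\in D\setminus\Omega$ lies in infinitely many $\Omega^k$, then along those indices $\operatorname{dist}(y,\Phi^k(\partial\hat\Omega))=d_{\Omega^k}(y)\to0$. Such a point belongs to $\Phi(\partial\hat\Omega)$, which is a null set because it is a Lipschitz image of a null set. Hence $\chi_{\Omega^k}\to\chi_\Omega$ almost everywhere.

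*Step 2: the states.* The sets $\bar D\setminus\Omega^k$ are homeomorphic to $E$, which has finitely many components because $\partial\hat\Omega$ is Lipschitz. So Theorem 3.3 applies.

By (2.1) and dominated convergence, the functions $j$, $j_x$, $j_u$, $j_z$ evaluated at $(x,v,\nabla v)$ depend continuously on $v\in H^1_0(D)$, with values in $L^1$, $L^1$, $L^{q/(q-1)}$, $L^2$ respectively. In particular,

$$R(v):=j_u(\cdot,v,\nabla v)-\operatorname{div}j_z(\cdot,v,\nabla v)$$

defines a continuous map from $H^1_0(D)$ to $H^{-1}(D)$.

Let $u_k,p_k$ and $u,p$ be the states and adjoint states of $\Omega^k$ and $\Omega$. Define $\tilde u_k,\tilde p_k\in H^1_0(\Omega^k)$ by $-\Delta\tilde u_k=f-g(u)$ and $-\Delta\tilde p_k=R(u)-g'(u)p$ in $\Omega^k$. Theorem 3.3 gives $\tilde u_k\to u$ and $\tilde p_k\to p$ in $H^1_0(D)$. With the monotone Lipschitz function $\tilde g$ from the proof of Lemma 2.1, we have in $\Omega^k$

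$$\begin{aligned}
-\Delta(u_k-\tilde u_k)+\tilde g(u_k)-\tilde g(\tilde u_k)&=\tilde g(u)-\tilde g(\tilde u_k),\\
-\Delta(p_k-\tilde p_k)+g'(u_k)(p_k-\tilde p_k)&=R(u_k)-R(u)+g'(u)p-g'(u_k)\tilde p_k.
\end{aligned}$$

The first right hand side tends to zero in $L^2(D)$. Testing with $u_k-\tilde u_k$ and using monotonicity gives $u_k\to u$ in $H^1_0(D)$. As $|u_k|\le c$, the second right hand side then tends to zero in $H^{-1}(D)$. Testing with $p_k-\tilde p_k$ gives $p_k\to p$ in $H^1_0(D)$.

*Step 3: the derivative.* Fix $V\in\mathcal V$. By Step 2, the integrand of (2.4) formed with $u_k,p_k$ converges in $L^1(D)$ to the one formed with $u,p$. Since also $\chi_{\Omega^k}\to\chi_\Omega$ almost everywhere, Theorem 3.2 yields

$$\mathcal J'(\Omega)[V]=\lim_{k\to\infty}\mathcal J'(\Omega^k)[V]=0.$$

By scaling, this holds for every $V\in W^{1,\infty}_0(D,\mathbb R^2)$. $\square$
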